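\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}

\DeclareMathOperator{\sinc}{sinc}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}

\title{A short proof of the eigenvalue bound for covariance matrices of multivariate spatial processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Increasing-domain asymptotics for likelihood estimators rely on a lower bound for the eigenvalues of the covariance matrix that does not depend on the sample size. Bachoc and Furrer obtained such a bound for stationary multivariate processes with a positive definite spectral density, when the locations of each component keep a minimum distance. We give a short, self-contained proof of their theorem. It rests on the fact that the square of a function vanishing at infinity is negligible, outside a compact set, compared with the function itself. The proof needs no packing estimate or diagonal dominance, and it dispenses with the differential operator used in the shortest earlier argument known to us. The bound is explicit, and its uniform version for parametric families follows at once.

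\section{Introduction}

This note asks how little is needed to prove that the covariance matrix of a spatial process stays away from singularity as observations accumulate. For fixed $d,p\in\IN^+$, consider a real, centered, stationary process
\[
\bigl\{Z_k(\s):\ \s\in\IR^d,\ 1\le k\le p\bigr\},
\]
whose matrix covariance function $\bC$ has entries $c_{k\ell}(\x)=\operatorname{cov}\{Z_k(\s+\x),Z_\ell(\s)\}$. Each component $Z_k$ is observed at $n_k$ locations of its own, and $\bSigma$ denotes the covariance matrix of all the observations.

The increasing-domain theory of maximum likelihood and of covariance tapering uses a positive lower bound on the eigenvalues of $\bSigma$ that is uniform in $n_1,\dots,n_p$; see \cite{MM84,SR12,FBD15}. For $p=1$, Bachoc \cite{Bac14} derived this bound from the positivity of the spectral density and a minimum distance between locations. Bachoc and Furrer \cite{BF16} proved it for every $p$.

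Two methods of proof are in use. The first compares $\bSigma$ with a diagonally dominant matrix. One constructs a kernel with compactly supported Fourier transform, estimates its decay, sums this estimate over the locations by a packing argument, rescales, and applies Gershgorin's theorem. This is the method of \cite{Bac14,BF16}. Comparison with a diagonally dominant matrix is also classical in scattered data interpolation; see \cite{NW91,Sch95} and \cite[Theorem~12.3]{Wen05}.

The second method goes through the inequality of Ingham \cite{Ing36} and Kahane \cite{Kah62} for exponential sums. Estimates for such sums were applied to kernel matrices in \cite{DI19}. Wenzel and Iske \cite[Theorem~4]{WI24} deduce the case $p=1$ from Ingham's inequality in a few lines, and their deduction extends to any $p$. The work then lies in the inequality. Its shortest proof known to us is that of Baiocchi, Komornik and Loreti \cite{BKL99}, reproduced in \cite[Lemma~2.2]{Kom08}. It uses the kernel $(R^2+\nabla^2)(H*H)$, where $H$ is the first Dirichlet eigenfunction of a small ball; explicit substitutes for $H$ are given in \cite{KMPO17}. One needs enough Sobolev regularity of $H$ to justify Fourier inversion after two differentiations. One then integrates by parts and compares $R^2$ with a Rayleigh quotient, to see that the kernel is positive at the origin.

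The proof below keeps Ingham's idea of making the off-diagonal terms vanish exactly, and removes the function $H$, the differential operator and the verifications that come with them. We use only the Fej\'er kernel $g$, a product of squared sinc functions, and its square, the Jackson kernel. Suitably scaled, both are spectral densities under which distinct locations are uncorrelated. Since $g^2\le\varepsilon g$ outside a compact set, the theorem follows by integrating one pointwise inequality.

In Ingham's framework, this amounts to choosing the minorant $g^2-\varepsilon g$. That choice is our contribution, and we have not seen it used for this problem. It has relatives elsewhere: splitting a moment at a level $\varepsilon$ is the familiar step behind the reverse Markov and Paley--Zygmund inequalities, and an averaging operator plays the role of the Laplacian in linear programming bounds for codes \cite{NS09}.

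Section~\ref{sec:main} recalls the setting of \cite{BF16} and proves both of its theorems. Section~\ref{sec:remarks} discusses the constants and the positivity assumption.

\section{Notation and main result}\label{sec:main}

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, $\bu^*$ for the conjugate transpose of $\bu$, and $\lambda_1(\cdot)$ for the smallest eigenvalue of a Hermitian matrix. Also, $\imath^2=-1$ and $\sinc(y)=\sin(y)/y$, with $\sinc(0)=1$. The three assumptions below are those of \cite{BF16}.

\begin{ass}\label{ass:decay}
For some constants $A,\tau\in(0,\infty)$, the bound $|c_{k\ell}(\x)|\le A/(1+|\x|^{d+\tau})$ holds for all $k,\ell$ and all $\x\in\IR^d$.
\end{ass}

The functions $c_{k\ell}$ are thus integrable, and their Fourier transforms
\[
\hat c_{k\ell}(\f)=(2\pi)^{-d}\int_{\IR^d}c_{k\ell}(\x)e^{-\imath\f\cdot\x}\,d\x
\]
are continuous. Since $c_{k\ell}(\x)=c_{\ell k}(-\x)$, they form a Hermitian matrix $\hat\bC(\f)$, and $\lambda_1\{\hat\bC(\f)\}$ is continuous in $\f$. We make no other use of Assumption~\ref{ass:decay}.

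\begin{ass}\label{ass:fourier}
For all $k,\ell$ and all $\x\in\IR^d$,
\begin{equation}\label{eq:inversion}
c_{k\ell}(\x)=\int_{\IR^d}\hat c_{k\ell}(\f)e^{\imath\f\cdot\x}\,d\f .
\end{equation}
Moreover, $\lambda_1\{\hat\bC(\f)\}>0$ at every $\f\in\IR^d$.
\end{ass}

The locations of component $k$ are taken from a sequence $(\x^{(k)}_i)_{i\in\IN^+}$ in $\IR^d$.

\begin{ass}\label{ass:Delta}
For some $\Delta>0$, we have $|\x^{(k)}_i-\x^{(k)}_j|\ge\Delta$ for all $k$ and all $i\ne j$.
\end{ass}

Locations of different components may be arbitrarily close, or coincide. Given $n_1,\dots,n_p$, we index the observations by the pairs $(k,i)$ with $1\le k\le p$ and $1\le i\le n_k$. The entry of $\bSigma$ in row $(k,i)$ and column $(\ell,j)$ is then $c_{k\ell}(\x^{(k)}_i-\x^{(\ell)}_j)$.

The only result we quote is the inversion theorem for characteristic functions \cite[Section~XV.3]{Fel71}: a real random variable with an integrable characteristic function $\varphi$ has the continuous density $x\mapsto(2\pi)^{-1}\int_{\IR}\varphi(f)e^{-\imath fx}\,df$.

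\begin{thm}[{\cite[Theorem~4]{BF16}}]\label{thm:main}
Under Assumptions~\ref{ass:decay}, \ref{ass:fourier} and~\ref{ass:Delta},
\[
\inf_{n_1,\dots,n_p\in\IN^+}\lambda_1(\bSigma)>0 .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $g(\f)=\prod_{a=1}^d\sinc^2(\Delta f_a/4)$ is continuous and integrable, satisfies $0\le g\le 1=g(\boldsymbol 0)$, and tends to zero at infinity. For $r=1,2$, put $\alpha_r=\int_{\IR^d}g(\f)^r\,d\f>0$. We have
\begin{equation}\label{eq:vanish}
\int_{\IR^d}g(\f)^r e^{\imath\f\cdot\x}\,d\f=0
\qquad\text{for } |\x|\ge\Delta,\quad r=1,2 .
\end{equation}
Indeed, $\sinc^{2r}(\Delta f/4)$ is the characteristic function of a sum of $2r\le4$ independent variables, uniform on $[-\Delta/4,\Delta/4]$. The continuous density $\rho_r$ of this sum vanishes outside $(-\Delta,\Delta)$, and the integral in \eqref{eq:vanish} equals $(2\pi)^d\prod_{a=1}^d\rho_r(-x_a)$.

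Fix $n_1,\dots,n_p$ and a real vector $\bv=(v_{ki})$. Let $\bu(\f)\in\IC^p$ have the components $u_k(\f)=\sum_{i=1}^{n_k}v_{ki}\exp(-\imath\f\cdot\x^{(k)}_i)$, so that
\[
\overline{u_k(\f)}\,u_\ell(\f)=\sum_{i=1}^{n_k}\sum_{j=1}^{n_\ell}v_{ki}v_{\ell j}\,e^{\imath\f\cdot(\x^{(k)}_i-\x^{(\ell)}_j)} .
\]
Integrate this identity against $\hat c_{k\ell}$ and sum over $k,\ell$. By \eqref{eq:inversion},
\begin{equation}\label{eq:form}
\bv^*\bSigma\bv=\int_{\IR^d}\bu(\f)^*\hat\bC(\f)\bu(\f)\,d\f
\ge\int_{\IR^d}\lambda_1\{\hat\bC(\f)\}\,\|\bu(\f)\|^2\,d\f .
\end{equation}
Next, take $\ell=k$ in the same identity, integrate against $g^r$ and sum over $k$. The terms with $i\ne j$ vanish by \eqref{eq:vanish} and Assumption~\ref{ass:Delta}, which leaves
\begin{equation}\label{eq:moments}
\int_{\IR^d}g(\f)^r\,\|\bu(\f)\|^2\,d\f=\alpha_r\|\bv\|^2,\qquad r=1,2 .
\end{equation}

Let $\varepsilon=\alpha_2/(2\alpha_1)\in(0,1/2]$. The set $K=\{\f:g(\f)\ge\varepsilon\}$ is nonempty and compact, so $\lambda_1\{\hat\bC(\f)\}$ has a minimum $m>0$ on $K$. For every $\f\in\IR^d$,
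\begin{equation}\label{eq:key}
g(\f)^2\le\varepsilon\,g(\f)+\frac1m\,\lambda_1\{\hat\bC(\f)\},
\end{equation}
because both terms on the right are nonnegative, the first is at least $g(\f)^2$ outside $K$, and the second is at least $1$ on $K$. Multiply \eqref{eq:key} by $\|\bu(\f)\|^2$ and integrate. By \eqref{eq:form} and \eqref{eq:moments},
\[
\alpha_2\|\bv\|^2\le\frac{\alpha_2}{2}\,\|\bv\|^2+\frac1m\,\bv^*\bSigma\bv .
\]
Hence $\lambda_1(\bSigma)\ge m\alpha_2/2$, a positive number that does not depend on $n_1,\dots,n_p$.
\end{proof}

The covariance function enters this bound only through $m$, so the parametric version needs no new argument. Let $\bC_\btheta$ be a family of matrix covariance functions, with $\btheta$ in a compact set $\Theta\subset\IR^q$. Write $\hat\bC_\btheta$ and $\bSigma_\btheta$ for the associated spectral densities and covariance matrices.

\begin{thm}[{\cite[Theorem~5]{BF16}}]\label{thm:param}
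Suppose that every $\bC_\btheta$ satisfies Assumptions~\ref{ass:decay} and~\ref{ass:fourier}, that $(\btheta,\f)\mapsto\hat\bC_\btheta(\f)$ is continuous, and that Assumption~\ref{ass:Delta} holds. Then
\[
\inf_{\btheta\in\Theta,\ n_1,\dots,n_p\in\IN^+}\lambda_1(\bSigma_\btheta)>0 .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
In the previous proof, $K$ and $\alpha_2$ depend only on $d$ and $\Delta$. The infimum is therefore at least $\alpha_2/2$ times the minimum of the positive continuous function $\lambda_1\{\hat\bC_\btheta(\f)\}$ on the compact set $\Theta\times K$.
\end{proof}

In \cite{BF16}, the constants $A$ and $\tau$ are also required to be independent of $\btheta$. This is not needed here.

\section{Concluding remarks}\label{sec:remarks}

The proof does not require the values of $\alpha_1$ and $\alpha_2$, but they are easily found. From $\int_\IR\sinc^2=\pi$ and $\int_\IR\sinc^4=2\pi/3$ we get $\alpha_2=\{8\pi/(3\Delta)\}^d$ and $\varepsilon=(2/3)^d/2$. Since $g(\f)\le16/(\Delta|\f|)^2$, the set $K$ lies in the cube $|\f|\le R_d/\Delta$, where $R_d=4\sqrt2\,(3/2)^{d/2}$. Thus, for every $p$ and every design satisfying Assumption~\ref{ass:Delta},
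\[
\lambda_1(\bSigma)\ge\frac12\Bigl(\frac{8\pi}{3\Delta}\Bigr)^{d}\min_{|\f|\le R_d/\Delta}\lambda_1\{\hat\bC(\f)\}.
\]
For example, suppose that the Mat\'ern-type bound $\lambda_1\{\hat\bC(\f)\}\ge b\,(1+|\f|)^{-d-2\nu}$ holds with $b,\nu>0$. Then $\lambda_1(\bSigma)$ is at least a constant times $\Delta^{2\nu}$ for $\Delta\le1$, which is the known order for $p=1$ \cite[Theorem~1]{WI24}. The price of the simpler proof is the growth of $R_d$ with the dimension: the constructions with derivatives in \cite{BKL99,KMPO17} give much smaller frequency windows. This has no bearing on Theorems~\ref{thm:main} and~\ref{thm:param}, where $d$ is fixed.

As usual with Ingham-type inequalities, the frequency window can be moved. Replacing $g(\f)$ by $g(\f-\f_0)$ multiplies the integral in \eqref{eq:vanish} by $e^{\imath\f_0\cdot\x}$, so \eqref{eq:moments} is unchanged, while $K$ becomes $\f_0+K$. Outside this set, \eqref{eq:key} only needs $\lambda_1\{\hat\bC(\f)\}\ge0$, which is true of any continuous spectral density. Strict positivity in Assumption~\ref{ass:fourier} is therefore needed on just one translate of $K$. In particular, Theorem~\ref{thm:main} remains true, for every $\Delta$, if $\hat\bC$ is singular only on a bounded set. An example with $d=p=1$ is $c(x)=(1-x^2)e^{-x^2/2}$, whose spectral density $(2\pi)^{-1/2}f^2e^{-f^2/2}$ vanishes at the origin.

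Some restriction on the zeros must remain. It is shown in \cite[Section~3]{BF16} that the conclusion fails for $c(x)=\max(1-|x|,0)$ and $x_i=i/2$. This agrees with the previous remark. In that example $\Delta=1/2$ and $K\supset[-4\pi,4\pi]$, while $\hat c$ vanishes at all nonzero multiples of $2\pi$, so every translate of $K$ contains a zero.

\end{document}
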